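# The Minimax Cost of Estimating Gradients of Expectations without Reparameterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how accurately the gradient of an expectation over $d$ independent, possibly discrete, variables can be estimated from $n$ evaluations of a Lipschitz integrand and its derivatives. For integrands with bounded partial derivatives, the least worst-case variance of an unbiased estimator is of order $d^{5/3}/n$. This lies strictly between the $d/n$ of the Gaussian reparameterisation trick and the $d^2/n$ of the log-derivative trick. When bias is allowed, the minimax error has three regimes, separated at $n=\sqrt d$ and $n=d$. The lower bounds cover adaptive estimators that see derivatives of all orders. For integrands with bounded Hessian we obtain the same rates among non-adaptive estimators. The rates are attained by a sparse version of the *fundamental trick* of Walder et al., which uses only first derivatives and never divides by a density. For binary variables, Gumbel-softmax at a temperature of order $(dn)^{-1/3}$ is optimal for $\sqrt d\le n\le d$, and REBAR at a temperature of order $d^{-2/3}$ is optimal among unbiased estimators.

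## 1 Introduction

Variational inference, latent variable modelling and policy search all require estimates of

$$g(f)\equiv\nabla_\theta\,\mathbb E_{x\sim p(\cdot|\theta)}[f(x)]. \tag{1}$$

We ask how small the error can be made with $n$ evaluations of $f$ and its derivatives.

The **reparameterisation trick** (Kingma and Welling, 2014; Rezende et al., 2014) sets the benchmark. If $x\sim\mathcal N(\theta,I_d)$ and $|\partial_if|\le1$, the average of $n$ copies of $\nabla f(x)$ has total variance at most $d/n$. The **log-derivative trick** (Williams, 1992) averages $f(x)\nabla_\theta\log p(x|\theta)$. It applies far more widely, but even with a baseline its variance can be of order $d^2/n$.

Much effort has gone into finding an estimator with the scope of the second trick and the variance of the first. Walder et al. (2019) brought derivatives of $f$ into the log-derivative trick through pairs of samples and the fundamental theorem of calculus. Their estimators divide by the density, and in $d$ dimensions they use $2^d$ mixed partial derivatives. For discrete variables, proposals include the biased Gumbel-softmax estimator (Jang et al., 2017; Maddison et al., 2017), and the unbiased MuProp (Gu et al., 2016), REBAR (Tucker et al., 2017) and ARM (Yin and Zhou, 2019).

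Existing theory treats particular estimators or particular forms of estimator. Xu et al. (2019) and Domke (2019) bound the variance of reparameterisation. Shekhovtsov (2021) shows that Gumbel-softmax on one variable at temperature $t$ has bias $O(t)$ and variance $O(1/t)$. Parmas and Sugiyama (2021) characterise the single-sample estimators that combine the two tricks. He and Wu (2026) note that a purely pathwise estimator evaluated at a discrete sample cannot be unbiased for every $f$. To our knowledge, the best error achievable by an arbitrary estimator with access to derivatives was not known.

Table 1 gives the answer. Derivatives improve on the log-derivative trick by a power of $d$, but no black-box estimator recovers the variance of Gaussian reparameterisation.

**Table 1.** Orders of worst-case mean squared error for $d$ fair binary variables. The first four rows are minimax rates (Theorem 3.3). The last row is a Gaussian benchmark.

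| estimators | budget | $\Vert\nabla f\Vert_2\le1$ | $\Vert\nabla f\Vert_\infty\le1$ |
|---|---|---|---|
| all | $n\le\sqrt d$ | $d^{1/2}$ | $d$ |
| all | $\sqrt d\le n\le d$ | $(d^2/n)^{1/3}$ | $(d^2/n)^{2/3}$ |
| all | $d\le n\le e^{d^{1/3}/8}$ | $d^{4/3}/n$ | $d^{5/3}/n$ |
| unbiased | $3\le n\le e^{d^{1/3}/8}$ | $d^{4/3}/n$ | $d^{5/3}/n$ |
| Gaussian reparameterisation | any | $\le1/n$ | $\le d/n$ |

**Paper Organisation.** Section 2 presents the sparse fundamental trick. Section 3 places it in a family that also contains Gumbel-softmax, states the minimax theorem and proves the upper bounds. Section 4 proves the lower bound for Lipschitz integrands, and Section 5 treats bounded Hessians. Section 6 applies the results to a continuous distribution, and Section 7 concludes.

## 2 A Special Case: The Sparse Fundamental Trick

Throughout, $p(x|\theta)=\prod_{i=1}^dp_i(x_i|\theta_i)$ is a discrete or continuous distribution on $[-1,1]^d$, and $\theta$ is fixed. Write $\sigma_i(x_i)=\partial_{\theta_i}\log p_i(x_i|\theta_i)$. We call $p$ *admissible* if $|\sigma_i|\le1$ and the log-derivative identity $g(f)=\mathbb E[f(x)\sigma(x)]$ holds for bounded $f$. In particular $\mathbb E\sigma_i=0$. Variables in $\{-1,1\}$ with logits $\theta_i$ are admissible, with $\sigma_i=(x_i-\mathbb Ex_i)/2$. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product.

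Fix $1\le k<d$ and put $\varepsilon=k/d$. For each $i$, independently draw $x_i,x_i',x_i''\sim p_i$, a uniform $U_i\in[0,1]$ and $e_i\sim\mathrm{Bernoulli}(\varepsilon)$. Let

$$y_i=(1-e_i)x_i+e_i\big(x_i''+U_i(x_i'-x_i'')\big),\qquad v_i=\frac{1-\varepsilon}{\varepsilon}\,e_i\,\sigma_i(x_i')(x_i'-x_i''),\qquad s_i=\sigma_i(x_i).$$

Thus about $k$ coordinates of $x$ are replaced by a random point between a pair of samples. The *relaxed* and *debiased* estimators are

$$\boxed{R_k\equiv v\circ\nabla f(y),\qquad D_k\equiv R_k+\big(f(x)-f(y)\big)s.} \tag{2}$$

**Lemma 2.1.** (Unbiasedness of $D_k$.) *If $p$ is admissible and $f$ is smooth, then $\mathbb ER_k=\mathbb E[f(y)s]$ and $\mathbb ED_k=g(f)$.*

*Proof.* (Of Lemma 2.1.) Let $\phi:\mathbb R\to\mathbb R$ be smooth. Integrating over $U_i$ and using $\mathbb E\sigma_i=0$ gives

$$\mathbb E[v_i\phi'(y_i)]=(1-\varepsilon)\,\mathbb E\big[\sigma_i(x_i')(\phi(x_i')-\phi(x_i''))\big]=(1-\varepsilon)\,\mathbb E[s_i\phi(x_i)]=\mathbb E[s_i\phi(y_i)]. \tag{3}$$

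Applying (3) conditionally on the other coordinates gives $\mathbb ER_k=\mathbb E[f(y)s]$. Hence $\mathbb ED_k=\mathbb E[f(x)s]=g(f)$. ∎

The use of pairs in (3) comes from Walder et al. (2019), and the correction in (2) follows the idea of REBAR. For binary variables, $y$ resembles the piecewise linear relaxation of Andriyash et al. (2018). What matters below is the number $k$ of relaxed coordinates.

## 3 The General Case: Sparse Relaxations and the Minimax Rate

**Definition 3.1.** (Integrand classes.) For $2\le q\le\infty$, let $\mathcal L_q$ be the set of $f\in C^\infty(\mathbb R^d)$ with $\|\nabla f\|_q\le1$ everywhere. Let $\mathcal S$ be the set of $f\in C^\infty(\mathbb R^d)$ with $\|\nabla^2f\|_{\rm op}\le1$ everywhere. In statements about $\mathcal S$ we set $q=\infty$.

**Definition 3.2.** (Sparse relaxation.) Let $1\le k<d$ and $\varepsilon=k/d$. A *$k$-sparse relaxation* of $p$ consists of $d$ independent tuples $(x_i,y_i,s_i,v_i,e_i)$, with $x_i\sim p_i$ and $|s_i|\le1$, such that:

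- **(R1)** $\mathbb E[s_i|x_i]=\sigma_i(x_i)$, and $\mathbb E[v_i\phi'(y_i)]=\mathbb E[s_i\phi(y_i)]$ for all smooth $\phi$.
- **(R2)** $0\le e_i\le1$, $\ \mathbb E[e_i|x_i]\le\varepsilon$, $\ |y_i-x_i|\le2e_i$ and $|v_i|\le2e_i/\varepsilon$.

Its estimators $R_k$ and $D_k$ are defined by (2).

The construction of Section 2 is such a relaxation, for every admissible $p$.

**Theorem 3.1.** (Bias and variance.) *Let $f\in\mathcal L_q$, or let $f\in\mathcal S$ with $\nabla f(0)=0$. Put $\omega=k^{-2/q}$. For any $k$-sparse relaxation,*

$$\mathbb E|R_k|^2\le40\,\omega\frac{d^2}k,\qquad|\mathbb ER_k|^2\le40\,\omega d,\qquad|\mathbb ER_k-g(f)|^2\le32\,\omega k^2 .$$

*Moreover $D_k$ is unbiased, and $\mathbb E|D_k|^2\le\omega\,(80d^2/k+64dk^2)$.*

The proof is at the end of this section. For general $f\in\mathcal S$, we spend one evaluation at the origin, apply the estimator to $f(y)-\nabla f(0)\cdot y$, and add back the known vector $\nabla f(0)\circ\mathbb E[x\circ\sigma(x)]$. This step is understood whenever we use an estimator on $\mathcal S$.

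**Lemma 3.2.** (Gumbel-softmax and REBAR.) *For binary variables with arbitrary logits, Gumbel-softmax at temperature $t=k/(2d)$ is the estimator $R_k$ of a $k$-sparse relaxation. For $f$ as in Theorem 3.1, REBAR at this temperature, with control variate coefficient one, has second moment at most $\omega\,(240d^2/k+96dk^2)$.*

*Proof.* (Of Lemma 3.2.) Let $z_i=\theta_i+\ell_i$ with $\ell_i$ standard logistic, and put

$$x_i=\operatorname{sign}z_i,\quad y_i=\tanh\frac{z_i}{2t},\quad v_i=\frac{1-y_i^2}{2t},\quad s_i=\tanh\frac{\ell_i}2,\quad e_i=1-|y_i|.$$

Here $v_i=\partial y_i/\partial\theta_i$, so $R_k$ is the Gumbel-softmax estimator. Since $s_i$ is the score of the law of $z_i$, (R1) holds. A logistic law with distribution function $F$ has density $F(1-F)$, so the density of $z_i$ given its sign is at most one. Therefore

$$\mathbb E[e_i|x_i]\le\int_0^\infty\Big(1-\tanh\frac z{2t}\Big)dz=2t\log2\le\varepsilon.$$

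Also $|y_i-x_i|=e_i$ and $|v_i|\le e_i/t$, which completes (R2).

REBAR resamples $z_i$ given $x_i$ as $\tilde z_i=x_i\log\big(1+A_i(1+e^{x_i\theta_i})\big)$, where $A_i=U_i/(1-U_i)$ for an independent uniform $U_i$. It returns the unbiased estimate

$$\big(f(x)-f(\tilde y)\big)\sigma(x)+v\circ\nabla f(y)-\tilde v\circ\nabla f(\tilde y),$$

where $\tilde y_i=\tanh(\tilde z_i/2t)$ and $\tilde v_i=\partial\tilde y_i/\partial\theta_i$. The pair $(x,\tilde y)$ has the law of $(x,y)$, and $0\le\partial\tilde z_i/\partial\theta_i\le1$. So (R2) also holds for the resampled variables. The bounds (5) below use only (R2), and they apply to each of the three terms. ∎

**Definition 3.3.** (Estimator.) An *$n$-query estimator* is a measurable randomised procedure that knows $p$, chooses $n$ points of $\mathbb R^d$ in turn, and returns a vector $\hat g$. At each point it receives the value of $f$ and all its partial derivatives of all orders. It is *non-adaptive* if the points are chosen before any reply is received. Its *risk* on a class is the supremum of $\mathbb E|\hat g-g(f)|^2$ over that class.

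All the estimators named in Section 1 are non-adaptive once their tuning parameters are fixed. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line, and $d$ exceeds a sufficiently large absolute constant.

**Theorem 3.3.** (Minimax rate.) *Define*

$$\boxed{r_n\equiv k_n^{\,2-2/q}\min\Big\{1,\frac dn\Big\},\qquad r_n^{\rm unb}\equiv\frac{d^{\,5/3-2/(3q)}}n,\qquad k_n\equiv\begin{cases}d^{1/2}&n\le\sqrt d,\\(d^2/n)^{1/3}&\sqrt d\le n\le d,\\d^{1/3}&n\ge d.\end{cases}} \tag{4}$$

*(a) Let $p$ be admissible and $n\ge3$. On each of the classes $\mathcal L_q$ and $\mathcal S$, some non-adaptive $n$-query estimator has risk at most $Cr_n$, and some unbiased one has risk at most $Cr_n^{\rm unb}$. Both use only $f$ and $\nabla f$.*

*(b) Let $p$ be the binary distribution with logits $\theta=0$, and let $1\le n\le\exp(d^{1/3}/8)$. Every $n$-query estimator has risk at least $cr_n$ on $\mathcal L_q$. If it is unbiased on $\mathcal L_q$, its risk is at least $cr_n^{\rm unb}$.*

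*(c) Statement (b) also holds on $\mathcal S$ for non-adaptive estimators.*

Some upper limit on $n$ is necessary in (b), since $2^d$ queries determine $g(f)$ exactly. Together with Lemma 3.2, the proof of (a) identifies optimal temperatures.

**Corollary 3.3.1.** (Optimal temperatures.) *For binary variables, averaged Gumbel-softmax with $t=\frac12(dn)^{-1/3}$ attains the rate $r_n$ for $\sqrt d\le n\le d$. Averaged REBAR with $t=\frac12d^{-2/3}$ attains the rate $r_n^{\rm unb}$ for $n\ge4$.*

The trade-off between bias and variance in Theorem 3.1 is also optimal.

**Corollary 3.3.2.** (Bias–variance frontier.) *Let $p$ be as in (b), $d^{1/3}\le k\le\sqrt d$ and $n\le\sqrt d$. If an $n$-query estimator has squared bias at most $ck^{2-2/q}$ throughout $\mathcal L_q$, then its worst-case variance is at least $ck^{-2/q}d^2/(kn)$. The same holds on $\mathcal S$ for non-adaptive estimators.*

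*Proof.* (Of Corollary 3.3.2.) Average $m=\lfloor d^2/(k^3n)\rfloor\ge1$ independent copies. Then $mn\le d$ and $k_{mn}\ge k$, so the average has risk at least $c'k^{2-2/q}$, where $c'$ is the constant of Theorem 3.3. If $c\le c'/2$, the worst-case variance of one copy is at least $mc'k^{2-2/q}/2$. ∎

*Proof.* (Of Theorem 3.1.) Put

$$N=\sum_ie_i,\qquad Q=\sum_ie_i\,(\partial_if(y))^2,\qquad\Delta=f(x)-f(y).$$

By (R2) and independence, $\mathbb EN\le k$ and $\mathbb E[e_iN|x]\le\varepsilon(1+k)\le2\varepsilon k$. Hence $\mathbb EN^2\le2k^2$. We claim that

$$\mathbb EQ\le10\,\omega k,\qquad\mathbb E\Delta^2\le32\,\omega k^2. \tag{5}$$

For $f\in\mathcal L_q$, Hölder's inequality and $0\le e_i\le1$ give $Q\le N^{1-2/q}$ and $|\Delta|\le2N^{1-1/q}$. Jensen's inequality then gives (5).

For $f\in\mathcal S$ with $\nabla f(0)=0$, we have $|\nabla f(x)|^2\le d$. So $Q_0=\sum_ie_i(\partial_if(x))^2$ satisfies $\mathbb EQ_0\le k$ and $\mathbb E[NQ_0]\le2k^2$. Since $|x-y|^2\le4N$, the Hessian bound gives

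$$Q\le2Q_0+8N,\qquad|\Delta|\le2\sqrt{NQ_0}+2N,$$

and (5) follows again.

Now $|R_k|^2\le4\varepsilon^{-2}Q$. By Cauchy–Schwarz,

$$|\mathbb ER_k|^2\le4\varepsilon^{-2}\sum_i\mathbb E[e_i]\,\mathbb E[e_i(\partial_if(y))^2]\le4\varepsilon^{-1}\mathbb EQ.$$

This proves the first two bounds. As in Lemma 2.1, (R1) gives $\mathbb ED_k=g(f)$, so $g(f)-\mathbb ER_k=\mathbb E[\Delta s]$. The $s_i$ are orthogonal with second moments at most one, so Bessel's inequality gives $|\mathbb E[\Delta s]|^2\le\mathbb E\Delta^2$. Finally, $|D_k|^2\le2|R_k|^2+2d\Delta^2$. ∎

*Proof.* (Of Theorem 3.3(a).) Reserve one query for the origin. With $k=d^{1/3}$, the average of $\lfloor(n-1)/2\rfloor$ copies of $D_k$ is unbiased and has risk at most $Cr_n^{\rm unb}$. For $n\ge d$ we have $r_n=r_n^{\rm unb}$.

For $\sqrt d\le n\le d$, average $n-1$ copies of $R_k$ with $k=k_n$. The risk is at most $C\omega(k^2+d^2/(kn))\le Cr_n$.

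For $n\le\sqrt d$, Theorem 3.1 with $k=\sqrt d$ gives $|g(f)|^2\le144\,d^{1-1/q}$, after removal of the linear part in the case of $\mathcal S$. So the estimate zero suffices. ∎

## 4 The Lower Bound

In this section and the next, $x$ is uniform on $\{-1,1\}^d$, so $g(f)=\frac12\mathbb E[xf(x)]$.

The hard integrands vanish wherever $k$ or more coordinates are relaxed. To be switched off this quickly they must have height $O(k)$. To conceal their mean slope, they must also have noisy slopes of order one in every coordinate. A maximum of $e^{\Theta(d/k^2)}$ random linear forms meets both requirements, and a query that relaxes fewer than $k$ coordinates learns only $O(k)$ bits about it.

### 4.1 The Hard Integrands

Let $d^{1/3}\le k\le\kappa\sqrt d$, where $\kappa\le1/2$ is a small absolute constant. Until $\kappa$ is fixed in Section 4.3, the constants $c,C$ do not depend on it. Put

$$\alpha=\frac k{\sqrt d},\quad\gamma=\tanh\frac1k,\quad T=d\gamma,\quad I=\frac Tk-d\log\cosh\frac1k,\quad\rho=\alpha e^{-I},\quad M=\lceil1/\rho\rceil.$$

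The derivative of $\lambda\tanh\lambda-\log\cosh\lambda$ is $\lambda/\cosh^2\lambda$, so $d/(4k^2)\le I\le d/(2k^2)$. Consequently

$$\rho\le\kappa e^{-d/(4k^2)},\qquad\log M\le k. \tag{6}$$

Draw $a\in[-\alpha,\alpha]^d$ with independent coordinates of density $\alpha^{-1}\cos^2(\pi a_i/2\alpha)$. Given $a$, let $W$ have rows $w_1,\dots,w_M\in\{-1,1\}^d$, with all entries independent and $\mathbb E[w_m|a]=a$. The following estimate is proved in Appendix A.

**Lemma 4.1.** (Tail of one row.) *For every such $a$ and every $x\in\{-1,1\}^d$,*

$$\mathbb P(w_1\cdot x\ge T-3k\mid a)\le C\rho\,e^{\gamma\,a\cdot x}.$$

*If $|a\cdot x|\le2k$, then also $\mathbb P(T\le w_1\cdot x\le T+k\mid a)\ge c\rho$.*

Fix four $C^\infty$ functions on $\mathbb R$:

- $h$ is nondecreasing with values in $[0,4]$, is zero on $(-\infty,-1]$, has slope one on $[0,2]$, and is constant on $[3,\infty)$.
- $\psi$ has values in $[-1,1]$, and $\psi(t)=\operatorname{sign}t$ for $|t|\ge1/4$.
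- $\beta$ has values in $[0,1]$, is one for $|t|\le1/2$, and is zero for $|t|\ge3/4$.
- $\chi$ has values in $[0,1]$, is one on $(-\infty,1/2]$, and is zero on $[1,\infty)$.

Let $\nu(y)=\sum_i\beta(y_i)^2$ and $u_m(y)=\sum_iw_{mi}\psi(y_i)$. For $u:\mathbb R^d\to\mathbb R$ define

$$\boxed{\Gamma[u](y)\equiv k\,h\Big(\frac{u(y)-T}k\Big)\chi\Big(\frac{\nu(y)}k\Big),\qquad F_W\equiv\Gamma\big[\max_mu_m\big]=\max_m\Gamma[u_m].} \tag{7}$$

**Lemma 4.2.** (Regularity.) *If $u$ is smooth and $|\partial_iu(y)|\le|\psi'(y_i)|+1/d$, then $\|\nabla\Gamma[u]\|_q\le Ck^{1/q}$ for $2\le q\le\infty$. Also $\|\nabla^2\Gamma[u_m]\|_{\rm op}\le C$.*

*Proof.* (Of Lemma 4.2.) All derivatives of $\Gamma[u]$ vanish unless $\nu(y)<k$. At such a point, fewer than $k$ coordinates have $|y_i|\le1/2$, so $\|\nabla u\|_q\le Ck^{1/q}$. Since $|\partial_i\nu|\le C\beta(y_i)$ and $q\ge2$, also $\|\nabla\nu\|_q\le Ck^{1/q}$. The gradient of $\Gamma[u]$ is a combination of these two vectors with bounded coefficients.

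The Hessian of $\Gamma[u_m]$ is a bounded combination of two kinds of term. The first are the diagonal matrices $\nabla^2u_m$ and $\nabla^2\nu$, which have bounded entries. The second are $1/k$ times outer products of $\nabla u_m$ and $\nabla\nu$, whose lengths are at most $C\sqrt k$. ∎

For $y\in\mathbb R^d$, let $J(y)=\{i:|y_i|<3/8\}$ and $\mathrm{Box}(y)=y+[-\frac18,\frac18]^d$. Call $y$ *dense* if $|J(y)|\ge k$. In that case $\nu\ge k$ on $\mathrm{Box}(y)$, so every $\Gamma[u]$ vanishes there.

If $y$ is not dense, the *summary of $w_m$ at $y$* is

$$\Big((w_{mi})_{i\in J(y)},\ \sum_{i\notin J(y)}w_{mi}\operatorname{sign}y_i\Big).$$

It takes at most $2^k(d+1)\le e^k$ values, and it determines $u_m$ on $\mathrm{Box}(y)$.

### 4.2 From Entropy to Risk

**Definition 4.1.** (Rectangular transcript.) A function $\tau$ of $W$ is *rectangular* if each of its level sets is a product $E_1\times\dots\times E_M$ of sets of rows.

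**Lemma 4.3.** (Risk of a rectangular transcript.) *Let $\tau$ be rectangular, with conditional entropy at most $H$ nats given $a$. For $\kappa$ small enough, every function $\hat g$ of $\tau$ satisfies*

$$\mathbb E|\hat g-g(F_W)|^2\ge c\min\{k^2,d^2/H\}-Ck^2\sqrt\rho .$$

Steps 2 and 3 of the proof follow the method of Barnes et al. (2020) for estimation under communication constraints, which rests on the van Trees inequality (Gill and Levit, 1995). We give the argument in full.

*Proof.* (Of Lemma 4.3.) Let $\bar g(a)=\mathbb E[g(F_W)|a]$, which is a polynomial in $a$.

**Step 1: the target responds to $a$.** Fix $a$ and a vertex $x$. Then $F_W(x)=kh((X^*-T)/k)$, where $X^*=\max_mw_m\cdot x$. Let $\Delta_{mi}\ge0$ be the value of $F_W(x)$ with $w_{mi}$ set to $x_i$, minus its value with $w_{mi}$ set to $-x_i$. Differentiating the product law of $W$ gives

$$x_i\,\partial_{a_i}\mathbb E[F_W(x)|a]=\tfrac12\sum_m\mathbb E[\Delta_{mi}|a].$$

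Suppose $X^*\in[T,T+k]$. Since $T+k\le d/2$, a maximising row disagrees with $x$ in at least $d/4$ places. Flipping any one of them raises $X^*$ by $2$, and so raises $F_W(x)$ by $2$. Hence $\sum_{m,i}\Delta_{mi}\ge d/2$ on this event.

If $|a\cdot x|\le2k$, Lemma 4.1 shows that the event has probability at least $Mc\rho(1-C\rho)^{M-1}$. This is at least an absolute constant once $\kappa$ is small enough that $C\rho\le1/2$. Since $|a|\le k$, Chebyshev's inequality shows that $|a\cdot x|\le2k$ for at least three quarters of the vertices. Averaging over $x$,

$$\operatorname{div}\bar g(a)\ge cd\quad\text{for every }a. \tag{8}$$

**Step 2: Fisher information.** Fix $a$. The score of one row has coordinates $z_i(w)=(w_i-a_i)/(1-a_i^2)$. The score of $\tau$ is $\sum_mZ_m$, where $Z_m=\mathbb E[z(w_m)|\tau]$. By rectangularity the rows are independent given $\tau$. So for $m\ne m'$,

$$\mathbb E[Z_m\cdot Z_{m'}]=\mathbb E[z(w_m)\cdot z(w_{m'})]=0.$$

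For a nonempty set $E$ of rows and any $\lambda\in\mathbb R^d$, Jensen's inequality and Hoeffding's lemma give

$$\exp\big(\lambda\cdot\mathbb E[w-a\mid w\in E]\big)\le e^{|\lambda|^2/2}/\mathbb P(E).$$

Optimising over $\lambda$ yields $|\mathbb E[w-a\mid w\in E]|^2\le2\log(1/\mathbb P(E))$. Since $|a_i|\le1/2$, on the level set $E_1\times\dots\times E_M$ we get

$$\sum_m|Z_m|^2\le4\sum_m\log\frac1{\mathbb P(E_m)}=4\log\frac1{\mathbb P(\tau|a)}.$$

Averaging over $\tau$ and $a$ gives $\mathbb E|\sum_mZ_m|^2\le4H$.

**Step 3: van Trees.** Let $Z$ be the gradient in $a$ of the logarithm of the joint density of $(a,\tau)$. Each coordinate of the prior has Fisher information $\pi^2/\alpha^2$, and the score of $\tau$ has mean zero given $a$. So $\mathbb E|Z|^2\le\pi^2d^2/k^2+4H$.

The prior vanishes on the boundary of its support, so integration by parts gives $\mathbb E[(\hat g-\bar g(a))\cdot Z]=\mathbb E\operatorname{div}\bar g(a)$. By (8) and Cauchy–Schwarz,

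$$\mathbb E|\hat g-\bar g(a)|^2\ge\frac{cd^2}{d^2/k^2+H}. \tag{9}$$

**Step 4: the target is close to its mean.** Replace one row $w_m$ by an independent copy $w_m'$, and let $\phi(x)$ be the resulting change in $F_W(x)$. Then $|\phi|\le4k$, and $\phi(x)=0$ unless $w_m\cdot x$ or $w'_m\cdot x$ exceeds $T-k$. For any fixed row $w$ and uniform $x$, the product $w\cdot x$ is a sum of $d$ fair signs. By Lemma 4.1 with $a=0$, the support of $\phi$ therefore has measure at most $C\rho$.

For a unit vector $b$ we have $\mathbb E(b\cdot x)^4\le3$, so Hölder's inequality gives $|\mathbb E[x\phi(x)]|\le Ck\rho^{3/4}$. The Efron–Stein inequality, applied to each coordinate given $a$, now yields

$$\mathbb E|g(F_W)-\bar g(a)|^2\le CMk^2\rho^{3/2}\le Ck^2\sqrt\rho. \tag{10}$$

Combine (9) and (10) with $|A+B|^2\ge\frac12|A|^2-|B|^2$. ∎

### 4.3 Adaptive Queries

The function $F_W$ is not differentiable where two rows tie. After smoothing, a query at a tie could reveal many rows at once. We therefore add a small random perturbation that prevents an estimator from landing on a tie.

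*Proof.* (Of Theorem 3.3(b).) **Step 1: smooth integrands.** Enumerate the open balls $B_1,B_2,\dots$ with rational centres and radii, and fix $0<\delta\le1/d$. Choose smooth $\varphi_j\ge0$ that is positive exactly on $B_j$, with all partial derivatives of orders $0,\dots,j$ bounded by $2^{-j}\delta$. With independent uniform $U_{mj}\in[0,1]$, define the smooth functions

$$\tilde u_m=u_m+\sum_jU_{mj}\varphi_j.$$

Let $\Phi_\eta$ be the convolution of $\max:\mathbb R^M\to\mathbb R$ with a smooth symmetric density supported in $[-\eta,\eta]^M$. Its gradient is a probability vector. It equals the maximum wherever the largest argument exceeds all others by more than $2\eta$. Put

$$f_\eta=\Gamma\big[\Phi_\eta(\tilde u_1,\dots,\tilde u_M)\big].$$

By Lemma 4.2, $f_\eta/\Lambda\in\mathcal L_q$ with $\Lambda=Ck^{1/q}$. Also $|f_\eta-F_W|\le C(\delta+\eta)$, so $|g(f_\eta)-g(F_W)|\le C(\delta+\eta)$ by Bessel's inequality.

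Given an estimator, define its *ideal run* by answering each query $y$ with the value and derivatives of $\Gamma[\tilde u_m]/\Lambda$, where $m$ is the first index maximising $\tilde u_m(y)$.

**Step 2: the ideal run meets no tie.** Fix $W$ and the estimator's random seed. Suppose that $\tilde u_m(y_t)=\tilde u_{m'}(y_t)$ for some $m\neq m'$, and that query $t$ is the first at which any tie occurs. Then $y_t$ differs from the earlier queries. So some $B_j$ contains $y_t$ and none of $y_1,\dots,y_{t-1}$.

There are countably many choices of $(t,j,m,m')$, so fix one. All derivatives of $\varphi_j$ vanish outside $B_j$. On the event considered, $y_t$ therefore equals the $t$-th query $y^*$ of the run with $U_{mj}$ replaced by zero. The point $y^*$ does not depend on $U_{mj}$. When $\varphi_j(y^*)>0$, the equation $\tilde u_m(y^*)=\tilde u_{m'}(y^*)$ holds for at most one value of $U_{mj}$. The event thus has probability zero.

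Hence, almost surely, the true run on $f_\eta/\Lambda$ coincides with the ideal run for all sufficiently small $\eta$.

**Step 3: the ideal run is rectangular.** Now fix the seed and all the $U_{mj}$. At a dense query, record nothing. At any other query $y$, record the first maximiser $m$ and the summary of $w_m$ at $y$. The resulting transcript $\tau$ determines the queries, the replies and the output.

A matrix $W$ produces a given transcript exactly when two conditions hold at each recorded query. First, $w_m$ has the recorded summary. Second, each other $\tilde u_{m'}(y)$ is at most the value of $\tilde u_m(y)$ determined by that summary, with strict inequality if $m'<m$. Each of these constraints involves a single row, so $\tau$ is rectangular. By (6), its entropy is at most $n(\log M+k)\le2nk$.

**Step 4: conclusion.** Apply Lemma 4.3 to $\Lambda$ times the ideal output, and average over the seed and the $U_{mj}$. Let $\eta\to0$, using Step 2 and Fatou's lemma, and then let $\delta\to0$. The risk $\mathcal R$ of the estimator on $\mathcal L_q$ satisfies

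$$\Lambda^2\mathcal R\ge c\min\Big\{k^2,\frac{d^2}{nk}\Big\}-Ck^2\sqrt\rho. \tag{11}$$

Take $k=\min\{k_n,\kappa\sqrt d\}$. The minimum in (11) then equals $k^2\min\{1,d/n\}$. Moreover $\sqrt\rho\le\sqrt\kappa\min\{1,d/n\}$. For $n\le d$ this is immediate from (6). For $n>d$ it follows from (6) because $k=d^{1/3}$ and $n\le\exp(d^{1/3}/8)$. Fixing $\kappa$ small enough gives $\mathcal R\ge cr_n$.

For $n\ge d$ we have $r_n=r_n^{\rm unb}$. If an unbiased estimator has $n<d$, average $m=\lceil d/n\rceil$ independent copies. This gives $\mathcal R/m\ge cr_{mn}=cr_n^{\rm unb}/m$. ∎

## 5 Extension to Bounded Hessians

To bound the Hessian we smooth $F_W$ at a fixed scale by a Moreau envelope. Guzmán and Nemirovski (2015) used such local smoothing for lower bounds in convex optimisation.

**Lemma 5.1.** (Local smoothing.) *There are smooth functions $f_W:\mathbb R^d\to[0,4k]$ with $\|\nabla^2f_W\|_{\rm op}\le C$ and $\|\nabla f_W\|_q\le Ck^{1/q}$ for $2\le q\le\infty$. The restriction of $f_W$ to $y+[-\frac1{32},\frac1{32}]^d$ is determined by the restriction of $F_W$ to $\mathrm{Box}(y)$. If the latter is constant, the former equals the same constant.*

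*Proof.* (Of Lemma 5.1.) By (7) and Lemma 4.2, there is an absolute constant $L$ such that $F_W+\frac L2|\cdot|^2$ is convex and $F_W$ is $L$-Lipschitz in each coordinate. Put

$$G(y)=\min_z\big\{F_W(z)+16L|y-z|^2\big\}.$$

The function $G-16L|\cdot|^2$ is a minimum of affine functions, so it is concave. The function $G+L|\cdot|^2$ is convex, because it is the minimum over $z$ of

$$\big[F_W(z)+\tfrac L2|z|^2\big]+L\big[16|y-z|^2+|y|^2-\tfrac12|z|^2\big],$$

and the second bracket is a nonnegative quadratic form in $(y,z)$.

At a minimiser, comparison with the point having $z_i$ replaced by $y_i$ gives $16L(y_i-z_i)^2\le L|y_i-z_i|$. So the minimum may be restricted to $\|y-z\|_\infty\le1/16$.

Let $f_W$ be the convolution of $G$ with a smooth density supported in $[-\frac1{32},\frac1{32}]^d$. Its Hessian has eigenvalues in $[-2L,32L]$, and the locality claims follow. Finally, maxima, minima and averages of translates preserve Lipschitz constants in any norm, which gives the gradient bound. ∎

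Since $F_W$ is constant on the box around each vertex, $g(f_W)=g(F_W)$.

*Proof.* (Of Theorem 3.3(c).) Fix the seed, and with it all the queries. For a query $y$ that is not dense, let $x$ be a vertex that agrees with $\operatorname{sign}y$ outside $J(y)$. For each $m$, record the summary of $w_m$ at $y$ if $w_m\cdot x\ge T-3k$, and record a blank otherwise.

A blank implies $u_m<T-k$ on $\mathrm{Box}(y)$, so $\Gamma[u_m]=0$ there. The records therefore determine $F_W$ on $\mathrm{Box}(y)$, and hence the reply for $f_W$. Each record depends on one row, so the transcript is rectangular.

Let $r$ be the probability, given $a$, that a particular record is not blank. Its entropy given $a$ is at most

$$r\log(e/r)+rk\le r(1+k+\log M)+1/M.$$

By Lemma 4.1 and Hoeffding's lemma,

$$\mathbb Er\le C\rho\,\mathbb Ee^{\gamma a\cdot x}\le C\rho\,e^{\gamma^2\alpha^2d/2}\le C\rho.$$

Summing over at most $nM$ records gives conditional entropy at most $Cnk$. Lemma 4.3 now gives (11) with $\Lambda=C$. The rest of Step 4 in Section 4.3 is unchanged, because averaging preserves non-adaptivity. ∎

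The same integrands give two further bounds.

**Theorem 5.2.** (Other query models.) *Let $p$ be as in Theorem 3.3(b).*

*(a) Suppose an estimator, possibly adaptive, makes $n\le d/\log d$ queries, all in $\{-1,1\}^d\cup\{0\}$. Its risk on $\mathcal L_q$ or $\mathcal S$ is at least $cd^{1-1/q}$. If it is unbiased, its risk is at least $cd^{2-1/q}/(n\log d)$.*

*(b) Every adaptive estimator with $n\le c\sqrt d$ has risk at least $cd$ on $\mathcal S$. If it is unbiased, its risk is at least $cd^{3/2}/n$.*

*Proof.* (Of Theorem 5.2.) Take $k=\kappa\sqrt d$, so that $M$ is bounded by an absolute constant. Lemma 4.3 gives squared error at least $ck^2$ for $f_W$ whenever the transcript has entropy at most $d^2/k^2=d/\kappa^2$.

For (a), $f_W$ vanishes near $0$ and is constant near each vertex $x$. So it suffices to record the first maximiser $m$ and the number $w_m\cdot x$. This transcript is rectangular, with entropy at most $n\log(M(d+1))\le2d$.

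For (b), record the summaries of all rows at each query that is not dense. This transcript is rectangular, with entropy at most $nMk\le d$ if $c$ is small.

In both cases, rescale $f_W$ into the class. The claims for unbiased estimators follow by averaging as many copies as the stated budget allows. ∎

Part (a) covers the log-derivative trick with sampled baselines, MuProp and ARM. On $\mathcal L_\infty$ and $\mathcal S$, their worst-case variance exceeds the optimum by a factor of at least $cd^{1/3}/\log d$. Evaluating $f$ at relaxed points is thus necessary for optimality.

## 6 Illustrative Example

The lower bounds do not depend on discreteness. Let $\mu_+$ and $\mu_-$ be smooth positive densities on $[-1,1]$, which put mass at least $1-\epsilon_0$ within distance $1/32$ of $+1$ and $-1$ respectively. Consider

$$p_i(\cdot|\theta_i)=\frac{e^{\theta_i}\mu_++\mu_-}{1+e^{\theta_i}}\qquad\text{at }\theta=0.$$

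This distribution is admissible, so Theorem 3.3(a) applies uniformly in $\epsilon_0$. It has a positive density, as the estimators of Walder et al. (2019) require. It even has an implicit reparameterisation (Figurnov et al., 2018).

Write $b\in\{-1,1\}^d$ for the mixture labels, so that $g(f)=\frac12\mathbb E[bf(x)]$. With probability at least $1-d\epsilon_0$ we have $\|x-b\|_\infty\le1/32$, and then $F_W(x)=f_W(x)=F_W(b)$. By Bessel's inequality, the targets $g(F_W)$ and $g(f_W)$ differ from their binary counterparts by at most $2k\sqrt{d\epsilon_0}$.

If $\epsilon_0\le c/(nd)$, this difference is absorbed in (11), so Theorem 3.3(b) and (c) hold for this distribution. For the unbiased bounds, which use averaging, it suffices that $\epsilon_0\le c/(d\max\{n,d\})$.

Walder et al. observed that their factor $1/p$ inflates the variance when the density is small. The example shows how far this can be repaired. The factor can be removed, but a deep valley in the density forces every unbiased estimator to have worst-case variance at least $cd^{5/3}/n$ on $\mathcal L_\infty$.

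## 7 Conclusion

We have determined the minimax error of black-box gradient estimation over bounded factorised distributions with Lipschitz integrands, with and without bias. Relaxing $k$ coordinates costs variance $d^2/k$ on $\mathcal L_\infty$, and removing the resulting bias costs $dk^2$. No estimator improves on the balance at $k=d^{1/3}$, even with adaptive queries and higher derivatives.

For bounded Hessians the result is sharp among non-adaptive estimators, and among all estimators when bias is allowed and $n\le c\sqrt d$. We have not settled the remaining adaptive cases. In particular, the least variance of an adaptive unbiased estimator on $\mathcal S$ with a bounded number $n\ge3$ of queries lies between $cd^{3/2}$ and $Cd^{5/3}$. Dependent variables, such as the actions along a trajectory, also remain open.

## A The Tail Estimate of Section 4

We use the Berry–Esseen theorem in the following form. Let $X$ be a sum of independent variables $\xi_i$, with total variance $V$. Then the distribution function of $X$ differs from the normal one with the same mean and variance by at most $CV^{-3/2}\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3$.

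*Proof.* (Of Lemma 4.1.) Write $X=w_1\cdot x=\sum_i\xi_i$. The signs $\xi_i$ are independent, with means $b_i=a_ix_i$ satisfying $|b_i|\le1/2$ and $\sum_ib_i^2\le k^2$. Put $\mu=\sum_ib_i=a\cdot x$.

Let $\tilde{\mathbb P}$ be the law tilted by $e^{X/k}$. Since $\mathbb Ee^{\xi_i/k}=\cosh(1/k)(1+\gamma b_i)$, for any set $A$ we have

$$\mathbb P(X\in A)=e^{-I}\prod_i(1+\gamma b_i)\;\tilde{\mathbb E}\big[e^{-(X-T)/k};\,X\in A\big]. \tag{12}$$

The product lies between $e^{\gamma\mu-1}$ and $e^{\gamma\mu}$. This follows from $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, together with $\gamma\le1/k$.

Under $\tilde{\mathbb P}$ the signs remain independent, with means

$$\frac{b_i+\gamma}{1+\gamma b_i}=\gamma+(1-\gamma^2)\Big(b_i-\frac{\gamma b_i^2}{1+\gamma b_i}\Big)\in\Big[-\frac34,\frac34\Big].$$

So $|\tilde{\mathbb E}X-T|\le|\mu|+2k$, and the tilted variance lies in $[7d/16,d]$. The Berry–Esseen error is therefore at most $C/\sqrt d$.

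It follows that every interval of length $k$ has tilted probability at most $Ck/\sqrt d=C\alpha$. Summing (12) over the intervals $[T+jk,T+(j+1)k]$ with $j\ge-3$ gives

$$\mathbb P(X\ge T-3k)\le C\alpha e^{-I}e^{\gamma\mu}\sum_{j\ge-3}e^{-j}\le C\rho e^{\gamma\mu}.$$

If $|\mu|\le2k$, the interval $[T,T+k]$ lies within $5k\le\frac52\sqrt d$ of the tilted mean. Its tilted probability is thus at least $(ck-C)/\sqrt d$. This is at least $c\alpha$, because $k\ge d^{1/3}$ is large. Substitution in (12) gives the second claim. ∎
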